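# Two-Way Unfold/Fold Transformation Is Complete for Stratified ω-Programs without Existential List Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unfold/fold rules of Pettorossi, Proietti, and Senni for ω-programs, that is, logic programs on infinite lists, together with the elimination of unused definitions. We prove that these rules are complete when transformations may be traversed in both directions.

We assume infinitely many function symbols of each arity, and we consider finite stratified ω-programs in which no existential variable ranges over infinite lists. Two such programs agree on a finite set of predicates if and only if they are connected by a chain of admissible transformation sequences and eliminations. This covers all ordinary stratified programs, and hence all definite programs. No laws, goal replacement rule, or induction rule are added. A suitable chain can be computed from the two programs. What remains undecidable is the existence of the ordinal-valued local stratifications required for folding.

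It follows that a program of this class can be converted into a monadic ω-program exactly when the property it defines is ω-regular. We also show that completeness fails for forward steps alone, and fails in the presence of existential list variables.

## 1 Introduction

Two questions can be asked about a system of program transformation rules. The first is whether it is *correct*: do the rules relate only equivalent programs? The second is whether it is *complete*: do they relate all equivalent programs? For the unfold/fold rules (Burstall and Darlington 1977; Tamaki and Sato 1984) the first question has been answered for many languages and semantics.

For the second question, the classical answers are negative. Some equivalent programs cannot be derived from each other, and there are bounds on the efficiency that can be gained (Kott 1985; Zhu 1994). Transformation systems are therefore usually extended with algebraic laws, goal replacement, and special rules for deleting clauses.

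Completeness matters most when transformation is used as a proof method. Pettorossi, Proietti, and Senni (2010) specify the infinite behaviors of reactive systems by *ω-programs*. They give seven rules, and prove that every *admissible* sequence of rule applications preserves the perfect model. To verify a property, they transform its specification into a *monadic* ω-program, for which a decision procedure exists. They note that no algorithm can always do this. Their results leave undetermined which programs the rules can connect, and which properties can be reduced to monadic form.

In this paper we answer these questions for the equivalence relation generated by the rules. A *conversion* is a chain of admissible transformation sequences and eliminations of unused definitions, each traversed forwards or backwards. A *trace program* is a finite stratified ω-program with no existential variables ranging over infinite lists. Assuming infinitely many function symbols of each arity, we prove the following results.

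1. Two trace programs are equivalent if and only if they are convertible. To our knowledge, this is new even for definite programs on finite terms.
2. Given two trace programs, one can compute a chain between them which is a conversion if and only if they are equivalent.
3. A trace program is convertible into a monadic ω-program if and only if the property it defines is ω-regular.
4. Completeness is lost if we forbid backward steps, allow existential list variables, or replace local stratifications by level mappings.

The proof rests on a condition introduced by Pettorossi et al. (2010) to make folding correct in the presence of negative unfolding. A definition must be unfolded with respect to an atom that is *maximal for a local stratification* σ. We show that σ can play the role of an arbitrary bounded ordinal ranking function. This gives folding the strength of transfinite induction, even though every program in the chain is stratified in the ordinary sense.

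Sections 2 and 3 recall ω-programs and their transformation rules. Section 4 states the completeness theorem and its limits. Section 5 applies it to verification, and Section 6 compares it with earlier work. The proofs are in the Appendices.

## 2 Programs on Infinite Lists

The language has three types.

- Terms of type `fterm` are ordinary finite terms, and they range over the Herbrand universe $HU$.
- Terms of type `elem` are variables or constants from a finite non-empty set $\Sigma$.
- Terms of type `ilist` are variables or terms $[\![e|l]\!]$, with $e$ of type `elem` and $l$ of type `ilist`. They range over $\Sigma^\omega$.

A variable of type `ilist` is called a *list variable*. Every predicate has at most one argument of type `ilist`.

We assume an effectively given, countably infinite supply of `fterm` function symbols of each arity, and of predicates of each type. We write $\bar t$ for a tuple of terms and $\bar Y$ for a tuple of distinct variables.

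An *ω-program* is a set of clauses $H\leftarrow L_1\wedge\dots\wedge L_m$, where $H$ is an atom and the $L_i$ are literals. We identify clauses that differ only in the names of variables and the order of body literals. A variable of a clause is *existential* if it does not occur in the head. A *valuation* $v$ assigns to each variable a value of its type.

A *local stratification* σ maps ground atoms to countable ordinals, and we put $\sigma(\neg A)=\sigma(A)+1$. A clause is *locally stratified* w.r.t. σ if $\sigma(v(H))\ge\sigma(v(L_i))$ for all $i$ and $v$. A *level mapping* is a local stratification whose values are natural numbers and depend only on the predicate. A program is *stratified* if it is locally stratified w.r.t. a level mapping. A locally stratified program $P$ has a unique *perfect model* $M(P)$, obtained by taking least fixpoints stratum by stratum.

**Definition 1 (Trace Program).** A *trace program* is a finite stratified ω-program with no existential list variables.

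Existential variables of the other two types are unrestricted. Thus every finite stratified program on finite terms is a trace program. The specifications of Büchi automata and ω-regular expressions in (Pettorossi et al. 2010) also meet these conditions.

Let $V$ be a finite set of *predicates of interest*. We write $P\equiv_V Q$ if $M(P)$ and $M(Q)$ contain the same atoms with predicates in $V$.

## 3 Transformation Rules

A *transformation sequence* $P_0,\dots,P_n$ is built by the following rules of Pettorossi et al. (2010), each of which derives $P_{k+1}$ from $P_k$. Clauses are renamed apart before use.

**R1. Definition Introduction.** Add clauses $\mathit{new}(\bar Y)\leftarrow B_1,\ \dots,\ \mathit{new}(\bar Y)\leftarrow B_m$. The predicate $\mathit{new}$ must not occur in $P_0,\dots,P_k$. The $B_i$ must be non-empty and use only predicates occurring in $P_0$, and each variable of $\bar Y$ must occur in some $B_i$. The clauses introduced up to $P_k$ form the set $\mathit{Defs}_k$.

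**R2. Instantiation.** Replace a clause γ having a list variable $X$ by the clauses $\gamma\{X/[\![a|X]\!]\}$, for $a\in\Sigma$.

**R3. Positive Unfolding.** Replace $H\leftarrow A\wedge B$ by all clauses $(H\leftarrow B_i\wedge B)\vartheta_i$ such that $H_i\leftarrow B_i$ is in $P_k$ and $\vartheta_i$ is a most general unifier of $A$ and $H_i$.

**R4. Negative Unfolding.** Let $H_i\leftarrow B_i$, for $1\le i\le m$ with $m\geq 0$, be the clauses of $P_k$ whose heads unify with $A$. Suppose that they have no existential variables and that $A=H_i\vartheta_i$ for each $i$. Replace $H\leftarrow\neg A\wedge B$ by the clauses $H\leftarrow D\wedge B$, where $D$ ranges over the disjuncts obtained from $\neg(B_1\vartheta_1\vee\dots\vee B_m\vartheta_m)$ by moving $\neg$ inwards and $\vee$ outwards.

**R5. Subsumption.** Delete a clause whose head is an instance of the head of another clause with empty body.

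**R6. Positive Folding.** Let $\delta\colon A\leftarrow G$ be the only clause for its predicate in $\mathit{Defs}_k$. Replace $H\leftarrow G\vartheta\wedge B$ by $H\leftarrow A\vartheta\wedge B$. For each existential variable $W$ of δ, the term $W\vartheta$ must be a variable that does not occur in $H$, in $B$, or in $Y\vartheta$ for any other variable $Y$ of $G$.

**R7. Negative Folding.** Let $A\leftarrow L_1,\dots,A\leftarrow L_m$ be the clauses for a predicate in $\mathit{Defs}_k$, where the $L_i$ are literals and there are no existential variables. In the body of a clause, replace the complements of $L_1\vartheta,\dots,L_m\vartheta$ by $\neg A\vartheta$.

An atom $A$ of a conjunction $G$ is *σ-maximal* if $\sigma(v(A))\ge\sigma(v(L))$ for every literal $L$ of $G$ and every $v$. A clause $H\leftarrow G$ is *σ-tight* if $G$ has a σ-maximal atom $A$ with $\sigma(v(H))=\sigma(v(A))$ for every $v$.

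**Definition 2 (Admissible Sequence).** A transformation sequence is *admissible* if there is a local stratification σ such that:

1. $P_0\cup\mathit{Defs}_n$ and all clauses produced by R7 are locally stratified w.r.t. σ;
2. every definition used by R6 is σ-tight;
3. every clause folded by R6 either has a head predicate occurring in $P_0$, or descends from an application of R3 to a σ-maximal atom whose predicate occurs in $P_0$.

If a clause has been derived in several ways, we require Condition 3 of each of them.

**Theorem 1 (Correctness; Pettorossi et al. 2010).** *If $P_0,\dots,P_n$ is admissible, then $P_n$ is locally stratified and $M(P_n)=M(P_0\cup\mathit{Defs}_n)$.*

We also need the usual rule for discarding auxiliary predicates (see Fioravanti et al. 2004). It is used tacitly in the examples of Pettorossi et al. (2010).

**Definition Elimination.** Delete all clauses for a set of predicates, provided that none of these predicates belongs to $V$ or occurs in the remaining clauses.

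## 4 Completeness of the Transformation Rules

**Definition 3 (Chain and Conversion).** A *link* from one program to another is a definition elimination, or a transformation sequence in which R1 introduces no predicate of $V$. A *$V$-chain* from $P$ to $Q$ is a sequence of finite programs $P=Q_0,\dots,Q_m=Q$ together with, for each $i<m$, a link from $Q_i$ to $Q_{i+1}$ (a *forward* step) or from $Q_{i+1}$ to $Q_i$ (a *backward* step).

A $V$-chain is a *$V$-conversion* if its programs are locally stratified and each of its transformation sequences is admissible.

By Theorem 1, $V$-convertible programs agree on $V$. Our main result is the converse.

**Theorem 2 (Completeness).** *Let $P$ and $Q$ be trace programs in the language of Section 2, and let $V$ be a finite set of predicates.*

*(i) $P\equiv_V Q$ if and only if there is a $V$-conversion from $P$ to $Q$.*

*(ii) From $P$, $Q$, and $V$ one can compute a $V$-chain from $P$ to $Q$ which is a $V$-conversion if and only if $P\equiv_V Q$. All programs in this chain are stratified, and R7 is not used.*

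*(iii) If $P$, $Q$, and $V$ involve only the type `fterm`, the chain can be chosen to involve only that type.*

Part (ii) is consistent with the undecidability of equivalence, because admissibility is undecidable. It says that all auxiliary definitions and rule applications can be chosen mechanically. Only the local stratifications remain to be found. We claim no useful bound on the length of the chain.

The following example shows how backward steps help.

**Example 1.** Let $\Sigma=\{a,b\}$ and $V=\{\mathit{prop}\}$. Consider the program $\mathit{Count}$:

$$\mathit{prop}(X)\leftarrow c(0,X)\qquad c(N,[\![a|X]\!])\leftarrow c(s(N),X)\qquad c(s(N),[\![b|X]\!])\leftarrow c(N,X)$$

It has no facts, so its perfect model is empty. Let $R$ consist of the last two clauses with $c$ renamed to $r$, together with

$$\mathit{prop}(X)\leftarrow r(0,X)\wedge\mathit{fail},$$

where $\mathit{fail}$ has no clauses.

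Starting from $R$, introduce $c(N,X)\leftarrow r(N,X)\wedge\mathit{fail}$ and unfold it w.r.t. $r(N,X)$. Then fold the two resulting clauses and the clause for $\mathit{prop}$. This sequence is admissible for the constant level mapping. After eliminating $r$ we obtain $\mathit{Count}$.

Starting again from $R$, unfold $\mathit{fail}$ and eliminate $r$. We obtain the empty program. Hence $\mathit{Count}$ is convertible into the empty program.

The next proposition shows that the hypotheses of Theorem 2 on list variables and function symbols cannot be dropped, and that level mappings are not enough.

**Proposition 1 (Limits of Completeness).**

*(i) If $|\Sigma|\ge2$, there is a finite stratified ω-program with one existential list variable which is $\{p\}$-equivalent, but not $\{p\}$-convertible, to $\{p\leftarrow\}$.*

*(ii) Some equivalent trace programs are not connected by any conversion whose sequences are admissible w.r.t. level mappings.*

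*(iii) If the only `fterm` function symbols are $0$ and $s$, then $\{\mathit{nat}(0)\leftarrow,\ \mathit{nat}(s(N))\leftarrow\mathit{nat}(N)\}$ and $\{\mathit{nat}(N)\leftarrow\}$ are $\{\mathit{nat}\}$-equivalent but not $\{\mathit{nat}\}$-convertible.*

## 5 Verifying Properties of ω-Programs by Conversion

In the method of Pettorossi et al. (2010), a predicate $\mathit{prop}$ of type `ilist` describes a set of behaviors, typically the incorrect ones. One transforms the program into monadic form, and then decides whether that set is empty by the procedure of Pettorossi et al. (2009).

**Definition 4 (Monadic ω-Program).** A finite ω-program is *monadic* if:

1. every head is nullary or has the form $q([\![a|X]\!])$, with $a\in\Sigma$;
2. the atom of every body literal is nullary or has the form $q(Y)$, with $Y$ a list variable;
3. the program is stratified by a level mapping in which every body atom with an existential variable is strictly lower than the head.

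**Theorem 3 (Reduction to Monadic Form).** *Let $P$ be a trace program in the language of Section 2, let $V=\{\mathit{prop}\}$, and let $L=\{w\in\Sigma^\omega\mid \mathit{prop}(w)\in M(P)\}$. Then:*

*(i) $P$ is $V$-convertible into a monadic ω-program if and only if $L$ is ω-regular;*

*(ii) $P$ is $V$-convertible into the empty program if and only if $L=\emptyset$.*

Every arithmetical set of infinite lists is defined by a trace program, by the translation of formulas in Appendix A.3 and the arithmetic predicates of Appendix A.4. An example is the set of codes of the fair runs of a computable transition system that violate a given linear temporal formula over decidable state predicates. So whenever such a system satisfies its specification, there is a proof by conversion, even if the system has infinitely many states.

Forward steps do not suffice, even for a single counter.

**Proposition 2 (Forward Steps Are Incomplete).** *No $\{\mathit{prop}\}$-chain consisting only of forward steps leads from $\mathit{Count}$ to a monadic ω-program.*

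## 6 Related Work and Conclusions

Using a derivation backwards is an old idea. It underlies the redefinition rule of Burstall and Darlington (1977). Equivalence proofs by unfolding and folding were developed by Kott (1985) and, for logic programs, by Pettorossi and Proietti (1999; 2000). Fioravanti et al. (2013) survey this method, and Kobayashi et al. (2020) adapt it to fixpoint logic. Terminating strategies are known for decidable theories, such as weak monadic second order logic (Fioravanti et al. 2003) and CTL\* over finite structures (Pettorossi et al. 2009). Theorem 2 concerns instead the whole equivalence relation of a Turing-complete class.

Several ingredients of our proof have precedents.

- Example 1 exploits the fact that folding can turn finite failure into an infinite computation (see Seki 1991).
- Annotating atoms with information about their proofs was used for correctness by Pettorossi and Proietti (2008).
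- The calculus of Appendix A.3 is close to definitional reflection (Schroeder-Heister 1993) and to the inductive theories of Stärk (1998).
- Lemma 2 is a cyclic proof principle. Lemma 4 adapts the translation of induction into cycles (Brotherston and Simpson 2011).
- The arithmetization of stratified programs follows Apt and Blair (1990).
- Completeness through recursive well-orderings goes back to Kreisel et al. (1960). Its use for fair termination and temporal verification is developed by Harel (1986) and Vardi (1991).
- Cholak and Blair (1994) proved that local stratifiability is $\Pi^1_1$-complete.

The contribution of the present paper is to obtain case analysis, instantiation of quantifiers, and transfinite induction from the unfold/fold rules themselves, and to deduce completeness from them.

Two questions remain open. We do not know whether Theorem 2 extends to programs that are only locally stratified. Nor do we know whether the number of changes of direction in a conversion can be bounded by a constant.

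## Appendix A. Proofs for Section 4

Fix $P$, $Q$, and $V$. We first show that conversions can delete every clause whose body is refuted by a certain calculus (A.1–A.3). We then use the models of that calculus to show that it refutes every disagreement between $P$ and $Q$ (A.4–A.5).

### A.1 A Library of Auxiliary Predicates

A *block* consists of finitely many *own* predicates and finitely many clauses for them. We require that own predicates occur in bodies only positively, and that all existential variables have type `fterm`. Body atoms with own predicates are called *recursive*. Each clause of a block has at most one list variable.

The *library* $\mathit{Lib}$ is the union of a computable sequence of blocks, with disjoint sets of own predicates, such that:

1. the non-recursive literals of a block have predicates of earlier blocks;
2. every block that can be written over library predicates occurs infinitely often, up to the names of its own predicates;
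3. the predicates of $P$, $Q$, and $V$, and infinitely many others of each type, are not used.

Such a sequence is obtained by dovetailing. The position $\lambda(p)$ of the block of $p$ gives a level mapping for $\mathit{Lib}$.

An *annotated copy* of a block is obtained as follows. Consider a clause

$$\gamma\colon\quad p(\bar t)\leftarrow p_1(\bar t_1)\wedge\dots\wedge p_k(\bar t_k)\wedge B,$$

where $B$ consists of the non-recursive literals, and let $\bar W$ be its existential variables. Replace it by

$$p'(c_\gamma(\bar W,T_1,\dots,T_k),\bar t)\leftarrow p_1'(T_1,\bar t_1)\wedge\dots\wedge p_k'(T_k,\bar t_k)\wedge B.$$

Here the $T_i$ are new variables, and distinct clauses receive distinct function symbols $c_\gamma$. An annotated copy has no existential variables. For each block we fix two annotated copies in $\mathit{Lib}$ with the same symbols $c_\gamma$. Their predicates are written $p'$ and $p''$, and we choose them so that $\lambda(p)<\lambda(p'')<\lambda(p')$.

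A *workspace* is a finite set $K$ of clauses with non-library head predicates such that $\mathit{Lib}\cup K$ is stratified. We write $K\sim K'$ if $\mathit{Lib}\cup K$ can be converted into $\mathit{Lib}\cup K'$ without R7, and every program along the way is the union of $\mathit{Lib}$ and a workspace.

These programs are infinite, but this is harmless. A chain uses only finitely many library predicates. We can therefore replace $\mathit{Lib}$ by a finite initial segment that contains their blocks and in which all of them occur.

A clause γ *can be replaced* by a set Γ of clauses if $K\sim(K-\{\gamma\})\cup\Gamma$ for every workspace $K$ containing γ. A *goal* is a conjunction of library literals. A goal $G$ is *removable* if every clause whose body includes an instance of $G$ can be replaced by the empty set.

We use three observations without further mention.

- One application of R2, R3, R4, or R5 to a stratified program is an admissible sequence.
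- Clauses for fresh predicates can be added by a backward elimination, and deleted when no longer used. Fresh predicates are always chosen outside $V$ and $\mathit{Lib}$.
- Accidental coincidences with other clauses of the workspace can be avoided. To do so, first add to the clause being transformed a fresh atom defined by a fact, using R3 backwards, and unfold that atom at the end.

### A.2 Derived Rules

**Lemma 1 (Basic Replacements).** *Let γ be the clause $H\leftarrow B$.*

*(a) If $E$ is a variable of type `elem`, then γ can be replaced by $\{\gamma\{E/a\}\mid a\in\Sigma\}$.*

*(b) If $\bar W$ are variables of type `fterm` that do not occur in $\bar t$, then γ can be replaced by $\{\gamma,\ \gamma\{\bar W/\bar t\}\}$.*

*(c) A positive library atom $p(\bar u)$ in $B$ can be replaced by $p'(T,\bar u)$, where $T$ is a new variable. The same holds for $p''$.*

*Proof.* (a) Add the fact $e(E,[\![E|X]\!])\leftarrow$, with $e$ fresh. By backward R3, replace γ by $H\leftarrow B\wedge e(E,X')$, where $X'$ is new. Instantiate $X'$ and unfold $e$.

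(b) We may assume that $\bar W$ is non-empty. Add the fact $e(\bar Y,\bar Z)\leftarrow$, with $e$ fresh. By backward R3, replace γ by $H\leftarrow B\wedge e(\bar W,\bar t)$. Add $e(\bar Y,\bar Y)\leftarrow$ by backward R5, and unfold $e$.

(c) For each predicate $q$ of the block of $p$, take a fresh $q^\circ$ and introduce $q^\circ(\bar Y)\leftarrow q(\bar Y)$. Unfold these definitions and fold all recursive atoms in the results. Also fold $p(\bar u)$ in γ. We obtain a copy of the block with predicates $q^\circ$, and γ with $p^\circ(\bar u)$ in place of $p(\bar u)$.

Now start from the workspace in which γ has $p'(T,\bar u)$ in place of $p(\bar u)$. Perform the same steps with the definitions $q^\circ(\bar Y)\leftarrow q'(T,\bar Y)$. Each annotation variable occurs only once in a clause to be folded, so R6 applies. The result is the same program as before.

Both sequences are admissible for a level mapping that gives $q^\circ$ the level of the atom defining it. ∎

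To *unfold a goal* means to unfold a clause having that goal as its body, and to take the resulting bodies.

**Lemma 2 (Loops).** *Let $G_1,\dots,G_k$ be goals, each with at most one list variable. Let σ be a local stratification of the part of $\mathit{Lib}$ on which they depend, with values below a countable ordinal β. Let $A_j$ be a σ-maximal atom of $G_j$.*

*Suppose that unfolding each $G_j$ w.r.t. $A_j$, followed by finitely many positive or negative unfoldings, gives goals each of which is removable or includes an instance of one of $G_1,\dots,G_k$. Then all the $G_j$ are removable.*

*Proof.* Let $\gamma\colon H\leftarrow G_i\vartheta\wedge B$ belong to a workspace $K$, and put $K_0=K-\{\gamma\}$. Let $\ell$ be a level mapping for $\mathit{Lib}\cup K$. Extend σ to the remaining predicates of this program by $\sigma(A)=\beta+\ell(A)$. This gives a local stratification of $\mathit{Lib}\cup K$.

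Introduce $h_j(\bar Y_j)\leftarrow G_j$, where $h_j$ is fresh and $\bar Y_j$ lists all variables of $G_j$. Put $\sigma(v(h_j(\bar Y_j)))=\sigma(v(A_j))$. The definitions are then locally stratified and σ-tight.

Fold γ, which is allowed because its head predicate occurs in the initial program. Perform the given unfoldings on the definitions. In every resulting clause that includes an instance of some $G_j$, fold one such instance. This sequence is admissible. The other resulting clauses have removable bodies, and we delete them. Thus

$$K\sim K_1=K_0\cup\{H\leftarrow h_i(\bar Y_i)\vartheta\wedge B\}\cup D,$$

where each clause of $D$ has the form $h_j(\bar t)\leftarrow h_{j'}(\bar u)\wedge G$ for a goal $G$.

Let $D'$ be $D$ with each $h_j$ renamed to a fresh $r_j$. Let $\mathit{fail}$ be a fresh nullary predicate, and put

$$K_2=K_0\cup\{H\leftarrow r_i(\bar Y_i)\vartheta\wedge\mathit{fail}\wedge B\}\cup D'.$$

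Starting from $K_2$, introduce $h_j(\bar Y_j)\leftarrow r_j(\bar Y_j)\wedge\mathit{fail}$ for each $r_j$ occurring in $K_2$. Unfold these definitions w.r.t. $r_j(\bar Y_j)$, and fold the results and the displayed clause for $H$. This sequence is admissible for a level mapping in which $\mathit{fail}$ has level $0$ and $h_j$ has the level of $r_j$. It yields $K_1\cup D'$. Eliminating the $r_j$ gives $K_2\sim K_1$.

On the other hand, unfolding $\mathit{fail}$ in $K_2$ and eliminating the $r_j$ gives $K_2\sim K_0$. Hence $K\sim K_0$. ∎

**Lemma 3 (Boolean Reasoning).** *Let $A$ be a library atom.*

*(a) The goal $A\wedge\neg A$ is removable.*

*(b) For every library clause $H\leftarrow B$, the goal $B\wedge\neg H$ is removable.*

*(c) Any workspace clause $H\leftarrow B$ can be replaced by $H\leftarrow B\wedge A$ and $H\leftarrow B\wedge\neg A$.*

*Proof.* (a) We use induction on the block of the predicate $p$ of $A$.

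First consider the goals $q'(T,\bar Y)\wedge\neg q''(T,\bar Y)$, for $q$ in that block. The positive atom is λ-maximal. After it is unfolded, the negated atom is a variant of the head of one annotated clause and unifies with no other head. So R4 applies. Each resulting goal includes either an instance of one of the goals under consideration, or two complementary literals from a block earlier than that of $p$. By the induction hypothesis and Lemma 2, these goals are removable.

Now let the body of γ include $p(\bar u)\wedge\neg p(\bar u)$. Replace $p(\bar u)$ by $p'(T,\bar u)$, using Lemma 1(c). Add $\mathit{aux}(T,\bar Y)\leftarrow p(\bar Y)$, with $\mathit{aux}$ fresh. By backward R4, replace $\neg p(\bar u)$ by $\neg\mathit{aux}(T,\bar u)$.

By Lemma 1(c), turn the body of the clause for $\mathit{aux}$ into $p''(T',\bar Y)$. By Lemma 1(b), add its instance under $\{T'/T\}$. Then restore the original clause, using Lemma 1(c) backwards. The clauses for $\mathit{aux}$ are now

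$$\mathit{aux}(T,\bar Y)\leftarrow p(\bar Y)\qquad\qquad \mathit{aux}(T,\bar Y)\leftarrow p''(T,\bar Y).$$

Unfolding $\neg\mathit{aux}(T,\bar u)$ gives a clause whose body includes $p'(T,\bar u)\wedge\neg p''(T,\bar u)$. We have shown that such a clause can be deleted.

(b) Let the body of γ include $(B\wedge\neg H)\vartheta$, and let $\bar Z$ list the variables of $H\leftarrow B$. Add $\mathit{aux}(\bar Z)\leftarrow H$. By backward R4, replace $\neg H\vartheta$ by $\neg\mathit{aux}(\bar Z)\vartheta$.

Unfold the clause for $\mathit{aux}$. One result is $\mathit{aux}(\bar Z)\leftarrow B'$, where $B'$ is $B$ with the existential variables of the library clause renamed. These variables have type `fterm`, so Lemma 1(b) lets us add $\mathit{aux}(\bar Z)\leftarrow B$. Undo the unfolding by backward R3. The clauses for $\mathit{aux}$ are now $\mathit{aux}(\bar Z)\leftarrow H$ and $\mathit{aux}(\bar Z)\leftarrow B$.

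Neither has existential variables, so we may unfold $\neg\mathit{aux}(\bar Z)\vartheta$. Every resulting body contains a literal of $B\vartheta$ and its complement. Part (a) deletes these clauses.

(c) Let $\bar Y$ list the variables of $A$, and let $e$ be a fresh predicate with no clauses. By backward R4, replace the clause by $H\leftarrow B\wedge\neg e(\bar Y)$. Using (a) backwards, add $e(\bar Y)\leftarrow A\wedge\neg A$. Now unfold $\neg e(\bar Y)$. ∎

We next obtain induction from folding.

**Definition 5 (System and Ranking).** A *system* $S$ is a finite set of rewrite rules $\bar l_j\to\bar r_j$, some of which are *marked*. All the tuples have the same type, with at most one `ilist` component, and every variable of $\bar r_j$ occurs in $\bar l_j$.

A *ranking* for $S$ is a function ρ from tuples of values to the ordinals below some countable ordinal, such that $\rho(v(\bar l_j))\ge\rho(v(\bar r_j))$ for all $j$ and $v$. The inequality must be strict for marked rules.

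A system is *structural* if all its rules are marked, its first component has type `fterm`, and each rule replaces that component by a proper subterm. The size of the first component is then a ranking.

For a system $S$ and a library predicate $\mathit{inv}$ of the same type, fix a later library predicate $\mathit{next}$ with the clauses

$$\mathit{next}(\bar l_j)\leftarrow\mathit{next}(\bar r_j)\quad(j\text{ unmarked}),\qquad\quad \mathit{next}(\bar l_j)\leftarrow\mathit{inv}(\bar r_j)\quad(j\text{ marked}).$$

Thus $\mathit{next}$ says that zero or more unmarked steps, followed by a marked one, lead to a tuple satisfying $\mathit{inv}$.

**Lemma 4 (Descent).** *If $S$ has a ranking and $\mathit{inv}(\bar C)\wedge\neg\mathit{next}(\bar C)$ is removable, then $\mathit{inv}(\bar C)$ is removable.*

*Proof.* Take a later block with the clauses

$$\begin{aligned}
z(\bar C)&\leftarrow z_j(\bar C)&&\text{for every }j,\\
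z_j(\bar l_j)&\leftarrow z(\bar r_j)&&\text{for every }j,\\
z_j(\bar l_j)&\leftarrow\mathit{inv}(\bar r_j)\wedge\neg\mathit{next}(\bar r_j)&&\text{for every marked }j.
\end{aligned}$$

Unfolding $z(\bar C)$ twice gives instances of $z(\bar C)$ and removable goals. By Lemma 2 with $\sigma=\lambda$, the goal $z(\bar C)$ is removable.

Now consider $G=\mathit{next}(\bar C)\wedge\neg z(\bar C)$. No level mapping can make its positive atom maximal if $S$ has a marked rule, since $z$ then depends on $\neg\mathit{next}$. We use the ranking ρ instead. Let σ agree with λ on $\mathit{inv}$ and on the predicates on which it depends, and put

$$\sigma(z(\bar c))=\sigma(z_j(\bar c))=\omega+2\cdot\rho(\bar c),\qquad\quad \sigma(\mathit{next}(\bar c))=\omega+2\cdot\rho(\bar c)+1.$$

The positive dependencies respect σ because no rule increases ρ. The negative dependencies respect σ because marked rules decrease ρ, and $\alpha>\alpha'$ implies $2\cdot\alpha\ge2\cdot\alpha'+2$. Hence σ is a bounded local stratification, and $\mathit{next}(\bar C)$ is σ-maximal in $G$.

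Unfold that atom. In the goal arising from rule $j$, unfold $\neg z(\bar l_j)$ and then $\neg z_j(\bar l_j)$. There are two cases.

- If $j$ is unmarked, the result includes $\mathit{next}(\bar r_j)\wedge\neg z(\bar r_j)$, an instance of $G$.
- If $j$ is marked, there are two results. One includes $\mathit{inv}(\bar r_j)\wedge\neg\mathit{inv}(\bar r_j)$, and is removable by Lemma 3(a). The other includes $\mathit{next}(\bar r_j)\wedge\neg z(\bar r_j)$.

By Lemma 2, $G$ is removable.

Finally, take a clause whose body includes $\mathit{inv}(\bar u)$. By Lemma 3(c), split it on $\mathit{next}(\bar u)$, and split the positive case on $z(\bar u)$. The three resulting bodies include instances of $\mathit{inv}(\bar C)\wedge\neg\mathit{next}(\bar C)$, of $z(\bar C)$, and of $G$. All three clauses can be deleted. ∎

### A.3 Refutable Goals and Weak Models

Fix a set $\mathcal S$ of systems that contains all structural systems. We do not assume that its members have rankings.

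**Definition 6 (Refutable Goal).** The *refutable* goals are generated by the following rules.

- **F1.** The goals $A\wedge\neg A$ are refutable, and so is $B\wedge\neg H$ for each library clause $H\leftarrow B$.
- **F2.** A goal that includes an instance of a refutable goal is refutable.
- **F3.** If $G\wedge A$ and $G\wedge\neg A$ are refutable, so is $G$.
- **F4.** $G$ is refutable if all the results of one of the following operations are refutable: unfolding $G$ w.r.t. a positive atom; replacing a list variable $X$ by $[\![a|X]\!]$, for $a\in\Sigma$; replacing an `elem` variable by $a$, for $a\in\Sigma$.
- **F5.** If $G\wedge p'(T,\bar u)$ is refutable, and $T$ occurs in neither $G$ nor $\bar u$, then $G\wedge p(\bar u)$ is refutable.
- **F6.** For $S\in\mathcal S$, if $\mathit{inv}(\bar C)\wedge\neg\mathit{next}(\bar C)$ is refutable, so is $\mathit{inv}(\bar C)$.

**Lemma 5 (From Refutations to Chains).** *Given a derivation of a refutable goal $G$, and a workspace clause whose body includes an instance of $G$, one can compute a chain through workspaces that deletes the clause without using R7. This chain is a conversion if all systems used in the derivation have rankings.*

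*Proof.* We use induction on the derivation. Rule F2 is immediate. Rules F1 and F3 follow from Lemma 3, rule F5 from Lemma 1(c), and rule F6 from Lemma 4.

For F4, let the body include $G\vartheta$. In the case of unfolding, unfold the corresponding atom of $G\vartheta$. Since unifiers are most general, each resulting body includes an instance of a result of unfolding $G$. In the other two cases, use R2 and Lemma 1(a) as needed to make the head of the list, or the element, a constant. Each resulting body again includes an instance of a premise.

All the constructions in Lemmas 1–4 are effective and pass through workspaces. Rankings are used only to verify admissibility. ∎

**Definition 7 (Weak Model).** A *weak model* is a three-sorted structure for the function symbols and the library predicates such that:

- **W1.** The function symbols, including the list constructor, are injective and have disjoint ranges. The sort `elem` is Σ, and every list has the form $[\![a|w]\!]$.
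- **W2.** An atom is true if and only if it is the head of an instance of a library clause with true body.
- **W3.** If $p(\bar x)$ is true, then $p'(t,\bar x)$ is true for some $t$.
- **W4.** No refutable goal is satisfiable.

The terms and lists of a weak model may be nonstandard.

**Lemma 6 (Existence of Weak Models).** *A goal that is not refutable is satisfiable in some weak model.*

*Proof.* Starting from the given goal $G_0$, we construct non-refutable goals $G_n$ and substitutions $\vartheta_n$ such that $G_{n+1}$ includes $G_n\vartheta_n$.

A *task* is a pair consisting of a stage $m$ and either a library atom or a term of type `elem` or `ilist`. At stage $n\ge m$, it concerns the image of that expression under $\vartheta_m\cdots\vartheta_{n-1}$. We schedule each of the countably many tasks infinitely often.

If the image of a term is a variable, we instantiate it. By F4, some choice keeps the goal non-refutable.

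If the image is an atom $A=p(\bar u)$, we add $A$ or $\neg A$. By F3, some choice keeps the goal non-refutable. By F1–F3, a literal that is present can be added again, and its complement can never be added. If we have added $A$, we add another copy and unfold that copy, choosing a non-refutable result by F4. We then add a further copy of the image of $A$ and annotate it by F5.

Take the direct limit of the term algebra along $\vartheta_0,\vartheta_1,\dots$. Its elements are pairs consisting of a term and a stage, two pairs being identified when their images eventually coincide. Declare an atom true if its images eventually occur positively in the goals $G_n$.

Injectivity and disjointness of ranges pass to the limit, and the tasks for terms give the rest of W1. The tasks for atoms give W3 and the "only if" part of W2.

Every true literal eventually occurs in $G_n$ with arbitrarily large multiplicity. So if a goal is satisfiable, some $G_n$ includes an instance of it. By F2 this gives W4. The "if" part of W2 follows from W4 and F1. Finally, $G_0$ is satisfied by sending each variable to its class at stage $0$. ∎

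From now on, a *formula* is a first order formula built from library atoms and equations between terms of type `fterm`, with quantifiers over `fterm`. It may contain at most one list variable, which is free. Quantifiers over Σ abbreviate finite conjunctions and disjunctions.

Each formula is equivalent, in all weak models, to a library atom. This follows from W2 by induction on the formula. We use the fact $\mathit{eq}(Y,Y)\leftarrow$ for equality, and one non-recursive clause for each atom, negation, conjunction, or existential quantifier.

Lemma 6, F6, and W4 now give the following principle.

> **Descent Principle.** Let $S\in\mathcal S$, and let $\varphi(\bar C)$ be a formula, represented by the predicate $\mathit{inv}$. If φ implies $\mathit{next}$ in every weak model, then φ is unsatisfiable in every weak model.

For a structural system, the hypothesis says that every tuple satisfying φ rewrites in one step to a tuple satisfying φ.

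### A.4 Arithmetic in Weak Models

We use the theory $\mathsf{ACA}_0$. It consists of the basic axioms of arithmetic, induction for sets, and comprehension for arithmetical formulas (Simpson 2009).

Take library predicates $\mathit{nat}$, $\mathit{plus}$, and $\mathit{times}$ with their usual clauses over $0$ and $s$. Take also

$$\mathit{at}(0,[\![E|X]\!],E)\leftarrow\qquad\qquad \mathit{at}(s(N),[\![E'|X]\!],E)\leftarrow\mathit{at}(N,X,E).$$

In a weak model, let $\mathbf N$ be the set of elements satisfying $\mathit{nat}$.

**Lemma 7 (Numbers and Lists).** *Let $w$ be a list in a weak model.*

*(a) $\mathbf N$, together with its subsets definable by formulas from $w$ and parameters of type `fterm`, is a model of $\mathsf{ACA}_0$.*

*(b) The predicate $\mathit{at}$ defines a function $\chi_w\colon\mathbf N\to\Sigma$, and $\chi_{[\![a|w]\!]}$ is $a$ followed by $\chi_w$.*

*Proof.* (a) Given a formula $\psi(N,\bar Z,X)$, let $\varphi(N,X)$ say that $\mathit{nat}(N)$ holds and that, for some $\bar Z$, the formula ψ holds at $0$, is preserved by $s$ on $\mathbf N$, and fails at $N$. By W2, any pair satisfying φ rewrites to another such pair by the rule $(s(N),X)\to(N,X)$. So φ is unsatisfiable, and induction holds for ψ.

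By W1, W2, and induction, $\mathit{plus}$ and $\mathit{times}$ define total functions on $\mathbf N$ with the usual laws. The definable sets are closed under arithmetical comprehension.

(b) Let $\varphi(N,X)$ say that $\mathit{nat}(N)$ holds and that the number of $a\in\Sigma$ satisfying $\mathit{at}(N,X,a)$ differs from one. By W1 and W2, φ fails when $N=0$, and it is preserved by the rule $(s(N),[\![E|X]\!])\to(N,X)$. So φ is unsatisfiable. The last assertion follows from W1 and W2. ∎

**Codes.** Fix a finite initial segment $\mathit{Lib}_0$ of the library, and let $F$ be the set of its `fterm` function symbols. An element of sort `fterm` is *alien* if it is not in the range of any symbol of $F$.

A *code* is a term built by $F$ from generators $g_0,g_1,\dots$, represented by a Gödel number. The universe $HU$ is freely generated under $F$ by its countably infinite set of aliens. So $HU$ is isomorphic to the $F$-algebra of codes.

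For each predicate $p$ of $\mathit{Lib}_0$ we define an arithmetical formula $p^\#(\bar c,\chi)$. Here $\bar c$ are codes and χ is a function from numbers to Σ. Arguments of type `elem` serve as their own codes. If $p$ has no list argument, that argument is ignored throughout.

The definition is by induction on blocks. The formula $p^\#_n(\bar c,\chi)$ says that $p(\bar c,\chi)$ has a finite proof tree over codes with at most $n$ levels. The nodes of the tree are atoms of the block, and non-recursive literals are evaluated by the formulas already defined. We put $p^\#=\exists n\,p_n^\#$.

There are no existential list variables, so every list in such a tree is a finite word followed by a suffix of χ. The tree can therefore be coded by a number, and $p^\#$ is arithmetical. By splitting and joining trees, $\mathsf{ACA}_0$ proves:

> **(#)** The formula $p_0^\#$ is false, and $p_n^\#$ is monotone in $n$. Moreover, $p^\#_{n+1}(\bar c,\chi)$ holds if and only if $p(\bar c,\chi)$ is the head of a clause instance over codes whose recursive atoms satisfy the formulas $q_n^\#$, and whose other literals are true according to the formulas $q^\#$.

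In the standard model of arithmetic, these formulas describe $M(\mathit{Lib}_0)$ under the above isomorphism.

**Tables.** We now relate codes to the elements of a weak model. A *table* is a list of pairwise distinct aliens, built with `fterm` constructors $\mathit{nil}$ and $\mathit{cons}$, whose length is in $\mathbf N$. Positions are counted from the $\mathit{nil}$ end. One table *extends* another if it has the same entries at all positions of the latter.

Let $d$ be a table of length $k$, and let $c\in\mathbf N$ be a code whose generators have indices below $k$. We write $c[d]$ for the value of $c$ when $g_i$ denotes the $i$-th entry of $d$.

Length, entries, and values are defined by library predicates with the evident recursive clauses. By W1, W2, and induction on $\mathbf N$, the map $c\mapsto c[d]$ is well defined and injective, commutes with the symbols of $F$, and is unchanged when $d$ is extended. We need two more facts.

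**(T1)** *Every table has extensions of every greater length.*

Take a unary symbol $j\notin F$. The elements $j(n)$, for $n\in\mathbf N$, are distinct aliens. By induction on positions, those occurring in a table have bounded $n$. So a new entry can always be added, and induction on the length gives the claim.

**(T2)** *For every element $x$ of sort `fterm` and every table $d$, there are an extension $d'$ and a code $c$ with $c[d']=x$.*

This holds for an alien, which either occurs in $d$ or can be added to it. If it holds for $x_1,\dots,x_m$ and $f\in F$, it holds for $f(x_1,\dots,x_m)$, by extending $m$ times. Hence every counterexample $x$ rewrites to a counterexample by one of the structural rules $f(Y_1,\dots,Y_m)\to Y_i$. By the Descent Principle there are no counterexamples.

**Lemma 8 (Agreement with Arithmetic).** *Let $p$ be a predicate of $\mathit{Lib}_0$. In every weak model, whenever $\bar c[d]$ is defined,*

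$$p(\bar c[d],w)\quad\text{if and only if}\quad p^\#(\bar c,\chi_w).$$

*Proof.* We use induction on the block of $p$. By W1 and Lemma 7(b), a list pattern matches $w$ exactly when it matches $\chi_w$, and the matched suffixes correspond.

(*Only if*) Let $\varphi(T,X)$ say that, for some $q$ in the block, some table $d$, and some codes $\bar c$, the atom $q'(T,\bar c[d],X)$ holds and $q^\#(\bar c,\chi_X)$ fails.

Suppose that $\varphi(t,w)$ holds. By W2, the corresponding atom is the head of an instance, with true body, of the annotated version of a clause γ. By (T2), extend $d$ so that the values of the `fterm` variables of γ have codes. By injectivity, these codes give an instance of γ with head $q(\bar c,\chi_w)$.

By the induction hypothesis, the non-recursive literals of this instance are true according to their arithmetical formulas. By (#), the formula for some recursive atom, say the $i$-th, must fail. So $\varphi(t_i,w_i)$ holds, where $t_i$ is the annotation of that atom and $w_i$ is its list argument. We take $w_i=w$ if it has none.

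The step from $(t,w)$ to $(t_i,w_i)$ is an instance of one of finitely many structural rules, one for each recursive atom of each clause. Hence φ is unsatisfiable, and W3 gives the implication.

(*If*) Let $\varphi(N,X)$ say that $\mathit{nat}(N)$ holds and that, for some $q$, $d$, and $\bar c$, the formula $q_N^\#(\bar c,\chi_X)$ holds and $q(\bar c[d],X)$ fails.

Suppose that $\varphi(n,w)$ holds. By (#), we have $n=s(m)$, and there is a witnessing clause instance over codes. By (T1), extend $d$ so that all codes in this instance have values. We obtain a clause instance in the weak model with a false head.

Its non-recursive literals are true by the induction hypothesis. By W2, some recursive atom is false. Thus $\varphi(m,w_i)$ holds, with $w_i$ as above. These steps are again instances of finitely many structural rules, so φ is unsatisfiable. ∎

### A.5 Proof of Theorem 2

**Moving the programs into the library.** The proof of Lemma 1(a) does not use the library. Applying it, we may assume that $P$ and $Q$ have no existential variables of type `elem`.

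Their strata are then blocks. So $\mathit{Lib}$ contains disjoint copies of $P$ and $Q$, with predicates written $p_P$ and $p_Q$. We include copies of all $p\in V$, even those without clauses. Let $\mathit{Lib}_0$ be an initial segment containing both copies.

We convert $P$ as follows.

1. Introduce $p_P(\bar Y)\leftarrow p(\bar Y)$ for every $p$ occurring in $P$. Unfold these definitions. Then fold every positive body atom, in both the old and the new clauses. This sequence is admissible when $p_P$ is given the level of $p$.
2. The clauses for $p$ and $p_P$ now differ only in their head predicates. By backward R3, replace the clauses for $p$ by $p(\bar Y)\leftarrow p_P(\bar Y)$. Do this for every $p$ in $P$ or $V$.
3. By R4, replace each literal $\neg p(\bar u)$ by $\neg p_P(\bar u)$.
4. Eliminate the original predicates outside $V$. By a backward elimination, add the rest of any required initial segment of $\mathit{Lib}$.

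We reach the workspace $K_P=\{p(\bar Y)\leftarrow p_P(\bar Y)\mid p\in V\}$. In the same way, $Q$ is converted into $K_Q$.

By Lemma 3(c), split each clause of $K_P$ on $p_Q(\bar Y)$, and each clause of $K_Q$ on $p_P(\bar Y)$. Both workspaces become

$$\{p(\bar Y)\leftarrow p_P(\bar Y)\wedge p_Q(\bar Y)\mid p\in V\}$$

once we delete the clauses with bodies

$$p_P(\bar Y)\wedge\neg p_Q(\bar Y)\qquad\text{and}\qquad p_Q(\bar Y)\wedge\neg p_P(\bar Y).\tag{$*$}$$

It remains to refute these goals.

**A system that searches for a disagreement.** Let $\Delta(\chi)$ be the arithmetical formula saying that χ is a function from numbers to Σ and that $p_P^\#(\bar c,\chi)$ and $p_Q^\#(\bar c,\chi)$ differ for some $p\in V$ and some codes $\bar c$. The sentence $\exists\chi\,\Delta(\chi)$ is true exactly when $P\not\equiv_V Q$.

We use Kleene's normal form theorem in the following form (Simpson 2009, Lemma V.1.4). From a $\Sigma^1_1$ sentence one can construct a primitive recursive tree of finite sequences of numbers such that $\mathsf{ACA}_0$ proves that the sentence holds if and only if the tree has an infinite path. Let $\mathcal T$ be this tree for $\exists\chi\,\Delta(\chi)$. We identify finite sequences with numbers.

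Construct a nondeterministic register machine as follows. It starts at label $\mathit{start}$, with a sequence $u$ in its first register and zero in the others. It chooses a number $y$ by repeated increments, and tests whether the extended sequence $u{}^\frown y$ belongs to $\mathcal T$. If so, it stops at label $\mathit{end}$ with $u{}^\frown y$ in its first register. Otherwise it never reaches $\mathit{end}$.

We use the standard translation of primitive recursive functions into register machines, whose correctness is provable in Peano arithmetic. In particular, $\mathsf{ACA}_0$ proves that the successful computation exists whenever $u{}^\frown y\in\mathcal T$.

Let $S_{\mathcal T}$ be the following system on tuples $(\mathit{label},U_1,\dots,U_k,X)$. Each instruction gives unmarked rules that change the label and act on one register. An increment rewrites $U_i$ to $s(U_i)$, a decrement rewrites $s(U_i)$ to $U_i$, and a successful zero test rewrites $0$ to $0$. A nondeterministic jump changes only the label. There is one marked rule:

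$$(\mathit{end},U_1,U_2,\dots,U_k,X)\ \to\ (\mathit{start},U_1,0,\dots,0,X).$$

No rule inspects or changes $X$.

**Lemma 9 (The Search System).**

*(a) If $P\equiv_V Q$, then $S_{\mathcal T}$ has a ranking.*

*(b) If $S_{\mathcal T}\in\mathcal S$, then the goals $(*)$ are refutable, whether or not $P\equiv_V Q$.*

*Proof.* (a) Read each term in a register as the number of its leading symbols $s$. Unmarked rewriting steps then become steps of the machine. After a marked step, the machine is in an initial configuration. So between two consecutive marked steps, the first register changes from some $u$ to some $u{}^\frown y\in\mathcal T$.

A rewriting sequence with infinitely many marked steps would therefore give an infinite path through $\mathcal T$. There is no such path, because $P\equiv_V Q$. Hence the relation "zero or more unmarked steps followed by a marked step" is well founded.

Let ρ be its rank function. Unmarked steps do not increase ρ, and marked steps decrease it. The rank does not depend on $X$, and $HU$ is countable, so ρ is bounded by a countable ordinal.

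(b) Suppose that $\Delta(\chi_w)$ holds in some weak model. By Lemma 7(a), $\mathcal T$ has an infinite path there, in the sense of $\mathbf N$. The path is defined by some formula π from $w$ and parameters of type `fterm`. Fix this formula π.

Let $\varphi(\bar C,X)$ say that, for some values of the `fterm` parameters, π defines from $X$ an infinite path through $\mathcal T$, and that $\bar C=(\mathit{start},u,0,\dots,0)$ for an initial segment $u$ of that path.

Consider any weak model and any tuple satisfying φ. Let $u'$ be the next initial segment of the path. There is a computation, coded in $\mathbf N$, from the given configuration to one with label $\mathit{end}$ and first register $u'$. By the marked rule, its last configuration satisfies $\mathit{next}$. By W2 and induction backwards along the computation, so does the first.

The Descent Principle shows that φ is unsatisfiable. But in the original model φ is satisfied by taking $u$ empty. This is a contradiction, so $\Delta(\chi_w)$ fails for every list in every weak model.

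By (T2) and Lemma 8, the goals $(*)$ are unsatisfiable in every weak model. By Lemma 6 they are refutable. ∎

**Conclusion.** Let $\mathcal S$ consist of $S_{\mathcal T}$ and the structural systems. Derivations by F1–F6 can be enumerated. By Lemma 9(b), a search for derivations of the goals $(*)$ always terminates.

Lemma 5 turns these derivations into chains. Together with the steps at the beginning of this subsection, they give a $V$-chain from $P$ to $Q$. Its programs are stratified and it does not use R7.

If $P\equiv_V Q$, all systems in $\mathcal S$ have rankings by Lemma 9(a), so the chain is a conversion. Conversely, any $V$-conversion implies $P\equiv_V Q$, by Theorem 1 and because elimination does not affect the remaining predicates. This proves (i) and (ii).

For (iii), carry out the same construction in the language with the single type `fterm`, omitting all list arguments and the function χ. ∎

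**Remark.** If $\mathsf{ACA}_0$ proves $\neg\exists\chi\,\Delta(\chi)$, then Lemmas 6–8 refute the goals $(*)$ without $S_{\mathcal T}$. In that case all the local stratifications are given explicitly by predicate levels and term sizes.

### A.6 Proof of Proposition 1

(i) We first show that convertibility is a $\Pi^1_1$ relation on finite programs.

A finite ω-program is locally stratified if and only if its ground dependency graph has no path with infinitely many negative edges. Necessity is clear. For sufficiency, the relation "reachable by a path containing a negative edge" is analytic and well founded. Such a relation has countable rank (Kechris 1995, Theorem 31.1), and its rank function is a local stratification. Thus local stratifiability is $\Pi^1_1$.

For a given transformation sequence, there are finitely many ways to choose the atoms witnessing Definition 2. For each choice, the conditions on σ are finitely many inequalities of the form "$\sigma(v(A))\ge\sigma(v(L))$ for all $v$". They say that σ is a local stratification of the finite program with the clauses $A\leftarrow L$. So admissibility is $\Pi^1_1$. Chains are finite objects, and hence convertibility is $\Pi^1_1$ too.

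Let $a$ and $b$ be distinct elements of Σ. From a primitive recursive tree we can compute a trace program for a predicate $\mathit{path}(X)$, saying that $X=a^{n_0}b\,a^{n_1}b\cdots$ for an infinite path $n_0,n_1,\dots$ of the tree. This is an arithmetical property of $X$. Add the clause $p\leftarrow\mathit{path}(X)$.

The resulting program is $\{p\}$-equivalent to $\{p\leftarrow\}$ exactly when the tree has an infinite path. This problem is $\Sigma^1_1$-complete, and hence is not $\Pi^1_1$. Convertibility implies equivalence, so some equivalent pair is not convertible.

(ii) It is decidable whether a given sequence is admissible w.r.t. some level mapping. So the pairs connected by conversions of this kind form a recursively enumerable set, provided that we can also recognize their elimination links. For these it suffices to check the syntactic condition and to require that the part on which $V$ depends be stratified. This gives a recursively enumerable set of equivalent pairs containing all such conversions between trace programs. But equivalence with the empty program is not recursively enumerable, even for definite programs.

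(iii) Add a new constant $c$ to the language. Extend every local stratification by treating $c$ as $0$. All the conditions of Definition 2 are preserved, so a conversion remains a conversion. In the extended language the two programs disagree on $\mathit{nat}(c)$. By Theorem 1, which holds for any signature, no conversion exists. ∎

## Appendix B. Proofs for Section 5

**Proof of Theorem 3.** Part (ii) is an instance of Theorem 2. For part (i), it suffices to show that monadic programs define only ω-regular languages, and that every ω-regular language is defined by a monadic trace program.

We use the theorems of Büchi and McNaughton (see Thomas 1990). They state that the ω-regular languages are exactly those definable in monadic second order logic over infinite words, and exactly those accepted by deterministic Muller automata.

Take a monadic program. In each clause, the conjunction of the literals that do not contain the variable of the head has a fixed truth value in the perfect model, once its variables are existentially quantified. Replace it by that value. For each unary predicate $q$, consider the set of positions of $w$ at which the remaining suffix satisfies $q$. Stratum by stratum, these sets are the least solution of a monotone system of conditions on adjacent positions. They are therefore definable in monadic second order logic, and the language is ω-regular.

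Conversely, take a deterministic Muller automaton with initial state $i_0$. For all states $i,k$ and every $a\in\Sigma$, let $j$ be the $a$-successor of $i$, and take the clauses

$$\begin{aligned}
\mathit{reach}_{i,k}([\![a|X]\!])&\leftarrow\quad(\text{only if }j=k), &\qquad \mathit{reach}_{i,k}([\![a|X]\!])&\leftarrow\mathit{reach}_{j,k}(X),\\
\mathit{fin}_{i,k}([\![a|X]\!])&\leftarrow\neg\mathit{reach}_{j,k}(X), &\qquad \mathit{fin}_{i,k}([\![a|X]\!])&\leftarrow\mathit{fin}_{j,k}(X).
\end{aligned}$$

Then $\mathit{fin}_{i,k}(w)$ holds if and only if the run on $w$ from $i$ visits $k$ finitely often. For each accepting set $Z$ and each $a\in\Sigma$, with $j$ the $a$-successor of $i_0$, add

$$\mathit{prop}([\![a|X]\!])\leftarrow\bigwedge_{k\in Z}\neg\mathit{fin}_{j,k}(X)\ \wedge\bigwedge_{k\notin Z}\mathit{fin}_{j,k}(X).$$

This is a monadic trace program that defines the language of the automaton. ∎

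**Proof of Proposition 2.** An interpretation $J$ is a *supported model* of a program if its atoms are exactly the heads of the clause instances whose bodies are true in $J$.

Forward steps carry supported models to supported models without changing $\mathit{prop}$. For R1, interpret the new predicate by its definition. Rules R2 and R5 do not change the set of heads of instances with true bodies. Neither do R3 and R4, because $J$ is a supported model of the current program. Neither do R6 and R7, because each new predicate is equivalent in $J$ to its original definition. For elimination, make the eliminated predicates empty.

The program $\mathit{Count}$ has the following supported model $J$. The atom $c(t,w)$ holds when $t=s^n(0)$ and, in every prefix of $w$, the number of $b$'s exceeds the number of $a$'s by at most $n$. The atom $\mathit{prop}(w)$ holds when $c(0,w)$ does. The set

$$U=\{u\in\{a,b\}^*\mid \mathit{prop}(ua^\omega)\in J\}$$

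is not regular, since $a^nb^m\in U$ if and only if $m\le n$.

In a supported model of a monadic program, the set of unary predicates true of $[\![e|w]\!]$ is determined by $e$ and the set of those true of $w$. A finite automaton reading $u$ from right to left can therefore decide whether $\mathit{prop}(ua^\omega)$ holds. A forward chain from $\mathit{Count}$ to a monadic program would thus make $U$ regular, which is impossible. ∎
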